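# Realising Finite State Machines as Hierarchies of Small Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planning algorithm of Stefansson and Johansson for hierarchical Mealy machines (HiMMs) is fast when every machine in the hierarchy has few states. In this paper, we ask which systems admit such a description. The *width* of a Mealy machine is the least $b$ such that some HiMM, whose machines have at most $b$ states each, supports the same input sequences at the same costs. States may be duplicated, so there are infinitely many candidates. For a reduced machine with $n\ge2$ states and $k$ inputs, we show that the width is attained at depth at most $3n(k+1)$. Width at most $b$ can be decided in time $n^{O(k+b)}$, and an HiMM within a factor $O(k\log n)$ of the width can be constructed in time $n^{O(k)}$. If $b$ is part of the input, the decision problem is NP-complete already for two inputs. If $k$ is unrestricted, it is PSPACE-complete already for $b=2$, and it is PSPACE-hard to distinguish width 2 from width above $n^{1-\varepsilon}$. Finally, some machines of width 2 need components with $\Omega(n/\log^2 n)$ states if no state is duplicated. The lower bounds use partial transition functions, as the model permits.

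## I. Introduction

### A. Motivation

A hierarchical model lets a large system be analysed one small component at a time. Stefansson and Johansson [1] exploit this for optimal planning in HiMMs. Their running times depend on the largest number $b_s$ of states in one machine, and their simplest bounds assume that $b_s$ and the number of inputs are constant. However, $b_s$ is a property of the model and not of the system being modelled.

As an example, consider a robot on a line of $n$ stations that can advance one or two stations at a time. The obvious model is one machine with $n$ states. Another model describes the journey from station $i$ by a machine with three states: the station itself, the nested journey from $i+1$, and the nested journey from $i+2$. This hierarchy holds many copies of each station, but it consists of only $n$ distinct machines, each with at most three states.

This raises a question. Given a system, how small can $b_s$ be made without changing the feasibility or the costs of any input sequence?

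### B. Contribution

We call this minimum the width and determine the complexity of computing it. Let $n\geq 2$ be the number of states of the reduced machine and $k$ its number of inputs. There are three contributions.

Firstly, we characterise the width by a finite recursion and prove that it is attained at depth at most $3n(k+1)$. Consequently, width at most $b$ is decidable in polynomial space, and also in time $n^{O(k+b)}$. In particular, the systems covered by the constant-size assumptions of [1] can be recognised in polynomial time.

Secondly, we give an algorithm with running time $n^{O(k)}$ that constructs an equivalent HiMM with $b_s$ within a factor $O(k\log n)$ of the width.

Thirdly, we prove lower bounds. Together with the upper bounds, they classify the problem of deciding width at most $b$:

| | $b\ge2$ fixed | $b$ part of the input |
|---|---|---|
| $k\ge2$ fixed | polynomial time | NP-complete |
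| $k$ unrestricted | PSPACE-complete | PSPACE-complete |

For unrestricted $k$, the hardness survives a gap of 2 versus $n^{1-\varepsilon}$. We also show unconditionally that duplicating states can lower $b_s$ from $\Omega(n/\log^2n)$ to 2, and that attaining the width can require exponentially many distinct blocks. The hard instances have undefined transitions and use state-dependent costs.

### C. Related Work

The closest work is that of Biggar, Zamani and Shames [3]. They pose the *bottleneck problem* of minimising the largest component of a hierarchical machine, and solve it for the subclass of thin hierarchies using a modular decomposition. Their machines have no outputs, and their equivalent hierarchies regroup a fixed set of states. The outputs introduced in [1] make it natural to compare behaviours instead. We solve the bottleneck problem for this equivalence, over all HiMMs. Theorem 4 shows that the two optima can be nearly as far apart as possible.

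The work [2] extends [1] with modules for machines with costs, and with a compact representation that stores identical sub-hierarchies once. It takes the hierarchy as given. Our algorithms return this compact representation.

Limits of structured descriptions are also studied for programs. Kozen and Tseng [4] show that while programs miss some deterministic finite-state behaviours, and ten Cate and Kappé [5] show the same for every finite set of regular control-flow operations. It is therefore unsurprising that the width is unbounded. Our concern is to compute it.

Our recursion can be read as a pursuit game with one pursuer per input, in the spirit of entanglement [6]. The idea of making pursuers record a quantified assignment level by level appears in the PSPACE-hardness proof for DAG-width [7]. The game and the gadgets used here are different.

### D. Outline

Section II defines the width. Section III presents the characterisation and the algorithms. Section IV gives the lower bounds, and Section V concludes. The proofs are collected in the Appendix.

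## II. Problem Formulation

### A. Hierarchical Finite State Machines

We use the model of [1], [2].

**Definition 1 (Mealy machine).** A Mealy machine (MM) is a tuple $A=(Q,\Sigma,\delta,\gamma,s)$ with finite state set $Q$, finite input set $\Sigma$, partial transition function $\delta$, cost function $\gamma$ and start state $s$. On input $x$ in state $a$, it moves to $\delta(a,x)$ at cost $\gamma(a,x)\geq 0$. If $\delta(a,x)$ is undefined, it stops.

The *behaviour* of a state maps each input sequence on which the machine does not stop to the resulting sequence of costs. An MM is *reduced* if all states are reachable and have distinct behaviours. Any MM can be reduced in polynomial time by partition refinement.

**Definition 2 (Hierarchical Mealy machine).** An HiMM $Z$ is a finite rooted tree of MMs with a common input set. The states of these MMs are the *nodes* of $Z$. A node is either *refined* by a child MM or is a *state* of $Z$. We add a *top node*, which belongs to no MM and is refined by the root MM.

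- The *block* of a node $q$ is the sub-hierarchy below it. We write $z\in q$ if the state $z$ is $q$ or lies below $q$.
- The state $\mathrm{start}(q)$ is found by following start states down from $q$. The HiMM starts in the start state of the top node.
- The *ascent* from $q$ with input $x$ visits $q$ and then its ancestors, until it finds a node at which an $x$-transition is defined. If that transition has cost $c$ and leads to $q'$, then $\chi(q,x)=c$ and $\psi(q,x)=\mathrm{start}(q')$. If there is no such node, both are undefined.

In state $z$, input $x$ takes $Z$ to $\psi(z,x)$ at cost $\chi(z,x)$, or stops it. The input *leaves* $q$ from $z\in q$ if the ascent from $z$ reaches $q$.

Let $b_s(Z)$ be the largest number of states of an MM in $Z$. Let $\mathrm{depth}(Z)$ be the largest number of MMs on a path from the root. The *compact form* of $Z$ stores one MM for each distinct block of a refined node, where isomorphic blocks are identified.

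### B. Problem Statement

Fix a reduced MM $A$ with $n\ge2$ states and $k$ inputs. An HiMM *realises* $A$ if their start states have the same behaviour. Define
$$\mathrm{width}(A)=\min\{b_s(Z): Z\text{ realises }A\}.$$
Clearly $2\le\mathrm{width}(A)\le n$. The problem WIDTH is to decide, given $A$ and $b\ge2$, whether $\mathrm{width}(A)\le b$. Only equalities between costs matter, so we assume that they can be tested in constant time.

## III. Hierarchical Realisation

### A. Overview

All that a block sees of its surroundings is what happens when an input leaves it. We call this information a context. Section III-B describes which behaviours can be built in which contexts, and bounds the depth needed. Sections III-C and III-D turn this description into algorithms.

### B. Contexts: Theory

A *move* is a pair $(c,t)$ with cost $c$ and *target* $t\in Q$. The *row* of $a\in Q$ is the map $r_a$ with $r_a(x)=(\gamma(a,x),\delta(a,x))$, or $r_a(x)=\bot$ if the transition is undefined.

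**Definition 3 (Context).** A context is a map $h$ on $\Sigma$ with $h(x)\in\{\bot\}\cup\{r_a(x):a\in Q\}$ for each $x$. We write $\bot$ also for the constant context. For $S\subseteq Q$, a context $h'$ is an *$S$-update* of $h$ if, for each $x$, either $h'(x)=h(x)$ or $h'(x)$ is a move with target in $S$.

There are at most $(n+1)^k$ contexts. An update can overwrite $\bot$ but cannot restore it.

**Definition 4 (Solved states).** Fix $b\geq2$. Let $W_0(h)=\{a:r_a=h\}$. Let $W_{d+1}(h)$ be the union of all $S\subseteq Q$ with $|S|\le b$ such that each $t\in S$ lies in $W_d(h_t)$ for some $S$-update $h_t$ of $h$. We call such an $S$ a *witness*. Put $W(h)=\bigcup_dW_d(h)$.

Singleton witnesses show that $W_d(h)\subseteq W_{d+1}(h)$. Intuitively, $S$ is the state set of one MM, and $h_t$ records the transitions that this MM adds at $t$.

**Proposition 1.** $A$ has a realisation with $b_s\le b$ and depth at most $d$ if and only if $s\in W_d(\bot)$. In that case, the realisation can be chosen to have at most $n(n+1)^k$ distinct blocks.

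A nested MM may intercept an input that the outer context needed. The affected behaviours must then be rebuilt further down, so the set of behaviours that remain to be built need not shrink as one descends. Nevertheless, the depth is polynomial.

**Theorem 1 (Bounded depth).** For every $b\ge2$ and every context $h$,
$$W(h)=W_{3n(k+1)}(h).$$
Hence the width is attained by a realisation of depth at most $3n(k+1)$ with at most $n(n+1)^k$ distinct blocks.

### C. Exact Algorithm

The exact algorithm tabulates $W_d(h)$ for all contexts and all $d\le3n(k+1)$, and records the witnesses.

**Proposition 2.** WIDTH can be decided in time $n^{O(k+b)}$. For a positive instance, a realisation with $b_s\leq b$ can be constructed in compact form in the same time. Moreover, WIDTH is in PSPACE, and it is in NP for each fixed $k$.

### D. Approximation Algorithm

To remove $b$ from the exponent, we replace the search for a witness by a set cover problem. Call the transition of $a$ on $x$ *open* in $h$ if $r_a(x)$ is a move different from $h(x)$. A *candidate* for $h$ is the set of states reachable by open transitions from $\{a\}\cup X$, where $a\in Q$ and $X$ is any set of targets of moves of $h$. Each context has at most $n2^k$ candidates.

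**Algorithm 1.** For $b=2,3,\dots$, do the following.

1. Set $P(h)\gets W_0(h)$ for every context $h$.
2. For each context $h$ and each candidate $U$ for $h$, try to cover $U$ greedily by the sets $P(h')$, where $h'$ ranges over the $U$-updates of $h$. If this succeeds with at most $b(1+\ln n)$ sets, put $P(h)\gets P(h)\cup U$ and record the cover.
3. Repeat step 2 until no $P(h)$ changes.
4. If $s\in P(\bot)$, return the HiMM built from the recorded covers.

**Theorem 2 (Approximation).** Algorithm 1 runs in time $n^{O(k)}$ and returns, in compact form, a realisation $Z$ of $A$ with
$$b_s(Z)\le1+k(1+\ln n)\,\mathrm{width}(A).$$

## IV. Lower Bounds

In both constructions below, the states are numbered and each transition costs the number of its target. We can therefore identify a move with its target, and distinct rows give distinct behaviours.

### A. Case 1: Unrestricted Inputs

*1) Setup.* Let $\Phi$ be a quantified Boolean formula with variables $\xi_1,\dots,\xi_m$, quantified in this order, and $r\geq1$ nonempty clauses of at most three literals. We assume that $\xi_1$ is existential. Deciding whether $\Phi$ is true is PSPACE-complete [8].

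Given $b\ge2$, put $L=b(m+2)$. The MM $A_{\Phi,b}$ has a state $\langle\ell\rangle$ and two inputs $\mathsf f_\ell,\mathsf t_\ell$ for each literal $\ell$. Its other states are arranged in *tracks*. A track $R$ has states $(R,i)$ for $i\in\mathbb Z_L$, and its own input $\mathsf e_R$. All tracks but one are *rings*, and a ring has a set $\Gamma(R)$ of *ring inputs*. The tracks are placed on levels:

- If $\xi_j$ is existential, level $j$ has one ring, with $\Gamma=\{\mathsf f_{\xi_j},\mathsf f_{\neg\xi_j}\}$.
- If $\xi_j$ is universal, level $j$ has two rings, with $\Gamma=\{\mathsf f_{\xi_j}\}$ and $\Gamma=\{\mathsf f_{\neg\xi_j}\}$.
- Level $m+1$ has one ring for each clause $C$, with $\Gamma=\{\mathsf t_\ell:\ell\in C\}$.
- Level $m+2$ has a single track $O$.

For each ring $R$, choose inputs $x_R(i)\in\Gamma(R)$ so that every element of $\Gamma(R)$ occurs. The transitions are as follows.

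- In a ring $R$, input $x_R(i)$ leads from $(R,i)$ to $(R,i+1)$. For each track $R'$ on the next level, $\mathsf e_{R'}$ leads from $(R,i)$ to $(R',i)$.
- Input $\mathsf t_\ell$ leads from $(O,i)$ to $\langle\ell\rangle$.
- Input $\mathsf f_\ell$ is undefined at $\langle\ell\rangle$.
- Every other pair of a state and an input is a self-loop.

The start state is $(R_1,0)$, where $R_1$ is the ring on level 1. All states are reachable, and the cost of $\mathsf e_{R_1}$ identifies the state, so $A_{\Phi,b}$ is reduced. It has $n=O(bm(m+r))$ states and $k=O(m+r)$ inputs.

Intuitively, a ring is too long for one small MM, so one of its ring inputs must be intercepted. Intercepting $\mathsf f_\ell$ makes $\ell$ false, since no block further down can then stop on $\mathsf f_\ell$. Intercepting $\mathsf t_\ell$ forces a copy of $\langle\ell\rangle$ to be built, which requires such a stop.

*2) Result.*

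**Proposition 3.** If $\Phi$ is true, then $\mathrm{width}(A_{\Phi,b})=2$. If $\Phi$ is false, then $\mathrm{width}(A_{\Phi,b})>b$.

**Theorem 3 (Hardness).** For unrestricted $k$, WIDTH is PSPACE-complete, also for each fixed $b\ge2$. For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish width 2 from width greater than $n^{1-\varepsilon}$.

The same construction gives unconditional bounds.

**Theorem 4 (Duplication).** For all $b\ge2$ and $m\ge1$, there is a reduced MM of width 2, with $O(bm^2)$ states and $O(m)$ inputs, such that every realisation with $b_s\le b$ has at least $2^m$ distinct blocks and at least $2^m$ reachable states. In particular, for infinitely many $n$ there is a reduced $n$-state MM of width 2 whose realisations with only $n$ reachable states all have $b_s=\Omega(n/\log^2n)$.

Thus the number of blocks in Theorem 1 cannot be bounded by a polynomial in $n$ and $k$.

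### B. Case 2: Two Inputs

*1) Setup.* Let $G$ be a nonempty simple graph with vertex set $V$ and no isolated vertices. Let $D$ contain both orientations of every edge, let $\bar D=\{\bar e:e\in D\}$ be a disjoint copy of $D$, and put $I=V\cup D\cup\bar D$. Let $\sigma$ be a cyclic permutation of $V\cup\bar D$. Fix $e_0\in D$, and put $\tau(\bar e)=e$ and $\tau(v)=e_0$ for $v\in V$.

The MM $A_G$ has inputs $x,y$, states $[i,1],[i,2],[i,3]$ for $i\in I$, and states $v',v''$ for $v\in V$:

| state | input $x$ | input $y$ |
|---|---|---|
| $[i,1]$ | $[i,2]$ | undefined |
| $[i,2]$ | undefined | $[i,3]$ |
| $[i,3]$, $i\notin D$ | $[\sigma(i),1]$ | $[\tau(i),1]$ |
| $[e,3]$, $e=(u,v)\in D$ | $u'$ | $v''$ |
| $v'$ | $v'$ | $v''$ |
| $v''$ | $[v,1]$ | $v''$ |

The start state is $[e_0,1]$. The machine is strongly connected and has distinct rows, so it is reduced.

*2) Result.* Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of $G$.

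**Proposition 4.** $\mathrm{width}(A_G)=3|I|+\mathrm{vc}(G)$.

**Theorem 5.** For each fixed $k\ge2$, WIDTH is NP-complete.

## V. Conclusion

We have studied how small the machines of an HiMM can be made when only its behaviour is prescribed. Polynomial depth always suffices, and the question is solvable in polynomial time when both the machine size and the number of inputs are fixed. It is NP-complete for two inputs, and PSPACE-complete for two-state machines with unrestricted inputs. For a fixed number of inputs, a logarithmic approximation can be computed in polynomial time.

It remains open whether a constant factor is achievable for fixed $k$, and whether the lower bounds extend to machines that never stop.

## References

[1] E. Stefansson and K. H. Johansson. Hierarchical finite state machines for efficient optimal planning in large-scale systems. arXiv:2212.03724, 2022.

[2] E. Stefansson and K. H. Johansson. Efficient planning in large-scale systems using hierarchical finite state machines. arXiv:2501.08918, 2025.

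[3] O. Biggar, M. Zamani and I. Shames. Modular decomposition of hierarchical finite state machines. arXiv:2111.04902, 2021.

[4] D. Kozen and W.-L. D. Tseng. The Böhm–Jacopini theorem is false, propositionally. In *MPC*, 2008.

[5] B. ten Cate and T. Kappé. Algebras for deterministic computation are inherently incomplete. *Proc. ACM Program. Lang.*, 9(POPL), 2025.

[6] D. Berwanger and E. Grädel. Entanglement: a measure for the complexity of directed graphs with applications to logic and games. In *LPAR*, 2004.

[7] S. A. Amiri, S. Kreutzer and R. Rabinovich. DAG-width is PSPACE-complete. *Theoretical Computer Science*, 655, 2016.

[8] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

[9] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

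## Appendix

### A. Proof of Proposition 1

We first normalise realisations. Definition 2 gives the following fact.

$(*)$ A step that ends in a node $q$, and either begins outside $q$ or leaves $q$, ends in $\mathrm{start}(q)$.

Hence the reachable states in $q$, if there are any, are exactly those reached from $\mathrm{start}(q)$ by steps that do not leave $q$.

*Trim* a realisation by deleting the nodes without reachable states and the transitions never taken from a reachable state. This preserves the behaviour and increases neither $b_s$ nor the depth. It does not increase the number of distinct blocks either, because what survives of a surviving block depends only on that block. All realisations analysed below are trimmed.

Each state $z$ of a realisation has the behaviour of a unique $\varphi(z)\in Q$. The map $\varphi$ commutes with steps and preserves costs and stops. For a node $q$, put
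$$U_q=\{\varphi(z):z\in q\},\qquad h_q(x)=\big(\chi(q,x),\varphi(\psi(q,x))\big),$$
with $h_q(x)=\bot$ if the ascent finds no transition. Every transition is taken from some state, so $h_q$ is a context. The top node has context $\bot$.

**Lemma 1.**

(i) Let $z\in q$, $a=\varphi(z)$ and $r_a(x)\ne h_q(x)$. Then $x$ does not leave $q$ from $z$, so $r_a(x)$ is a move with target in $U_q$. In particular, if $x$ is undefined at some $a\in U_q$, then $h_q(x)=\bot$.

(ii) Let $M$ refine $p$, and let $S_M=\{\varphi(\mathrm{start}(q)):q\text{ a node of }M\}$. Then $h_q$ is an $S_M$-update of $h_p$ for each node $q$ of $M$.

(iii) If $h_q(x)\neq\bot$, then $h_{q'}(x)\ne\bot$ for every $q'$ below $q$.

*Proof.* If $x$ leaves $q$ from $z$, the ascents from $z$ and from $q$ have the same outcome, so $r_a(x)=h_q(x)$. This gives (i). For (ii), either $M$ has an $x$-transition at $q$, which leads to the start state of a node of $M$, or the ascent continues at $p$. Part (iii) follows from (ii). ∎

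*Proof of Proposition 1.* Consider a realisation with $b_s\le b$. We claim that $\varphi(\mathrm{start}(q))\in W_d(h_q)$ whenever the block of $q$ has depth at most $d$. If $q$ is a state, every input leaves it, so $h_q=r_{\varphi(q)}$. If $M$ refines $q$, then $S_M$ is a witness by Lemma 1(ii) and induction. Applying the claim to the top node proves necessity.

Conversely, for $a\in W(h)$, define a block $B(h,a)$ by induction on the least $d$ with $a\in W_d(h)$. If $d=0$, it is a single state. Otherwise, fix a witness $S\ni a$ with contexts $h_t$. Take the MM with states $S$ and start state $a$, and refine each $t\in S$ by $B(h_t,t)$. Give it an $x$-transition from $t$ to $t'$ of cost $c$ whenever $h_t(x)=(c,t')\ne h(x)$.

Let $Z=B(\bot,s)$, which is not a single state since $n\geq2$. Label each occurrence of $B(h,a)$ by $(h,a)$. A node and its start state have the same second label. By induction from the top, the ascent with input $x$ from a node labelled $(h,a)$ has the following outcome. It stops if $h(x)=\bot$. If $h(x)=(c,t)$, it has cost $c$ and leads to a state with second label $t$.

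At a state we have $h=r_a$. Hence the second label commutes with steps and preserves costs and stops, so $Z$ realises $A$. The depth bound is immediate, and there is at most one block for each pair $(h,a)$. ∎

### B. Proof of Theorem 1

Write $h[x\mapsto\mu]$ for $h$ with its value at $x$ replaced by the move $\mu$.

**Lemma 2.** Let $b\ge2$.

(i) If $h'$ is a $T$-update of $h$ and $\{a\}\cup T\subseteq W_d(h')$, then $a\in W_{d+k}(h)$.

(ii) If $t\in W(h)$ and $a\in W(h[x\mapsto(c,t)])$, then $a\in W(h)$.

(iii) If $h(x)=r_a(x)$ for every $x$ that is not a self-loop at $a$, then $a\in W(h)$.

*Proof.* For (i), pass from $h=g_0$ to $h'=g_k$ one input at a time. Either $g_j=g_{j-1}$, or $g_j$ is a $\{t\}$-update of $g_{j-1}$ with $t\in T$. In the latter case, use the witness $\{v,t\}$ for each $v\in\{a\}\cup T$, giving both elements the context $g_j$. Downward induction yields $\{a\}\cup T\subseteq W_{d+k-j}(g_j)$.

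For (ii), we may assume $a\ne t$. Use the witness $\{a,t\}$ with $h_a=h[x\mapsto(c,t)]$ and $h_t=h$. For (iii), use the witness $\{a\}$ with $h_a=r_a$. ∎

*Proof of Theorem 1.* We build Lemma 2(i) into a relaxed recursion. Put $\tilde W_{-1}(h)=\emptyset$ and $\tilde W_0(h)=W_0(h)$. For $d\geq0$, let $\tilde W_{d+1}(h)$ be the union of all $S$ with $|S|\le b$ such that, for each $t\in S$, there are an $S$-update $g_t$ of $h$, a set $T_t\subseteq Q$, and a $T_t$-update $h_t$ of $g_t$ with
$$\{t\}\cup T_t\subseteq\tilde W_d(h_t).$$
These sets increase with $d$. By induction and Lemma 2(i),
$$W_d(h)\subseteq\tilde W_d(h)\subseteq W_{d(k+1)}(h).$$
It therefore suffices to show that $a\in\tilde W_d(h)\setminus\tilde W_{d-1}(h)$ implies $d<3n$.

*A critical sequence.* Starting from $(h^d,a^d)=(h,a)$, we construct pairs $(h^i,a^i)$ for $i=d,\dots,0$ with
$$a^i\in\tilde W_i(h^i)\setminus\tilde W_{i-1}(h^i).\tag{1}$$
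For $i\ge1$, let $S^i\ni a^i$ be a witness for $\tilde W_i(h^i)$. Some $t\in S^i$ satisfies $\{t\}\cup T_t\not\subseteq\tilde W_{i-2}(h_t)$. This is trivial for $i=1$, and for $i\geq2$ the contrary would give $a^i\in\tilde W_{i-1}(h^i)$. For this $t$, put
$$t^i=t,\qquad C^i=\{t\}\cup T_t,\qquad h^{i-1}=h_t,$$
and choose $a^{i-1}\in C^i\setminus\tilde W_{i-2}(h^{i-1})$. Note that
$$S^i\subseteq\tilde W_i(h^i),\qquad C^i\subseteq\tilde W_{i-1}(h^{i-1}).\tag{2}$$

*The sets $E^i=\tilde W_{i+1}(h^i)$ are nested.* Let $v\in E^{i-1}=\tilde W_i(h^{i-1})$. We show that $S'=(S^i\setminus\{t^i\})\cup\{v\}$ is a witness for $\tilde W_{i+1}(h^i)$. It has at most $b$ elements. Each element other than $v$ keeps the context $h^i$, which suffices by (2).

For $v$, let $g$ arise from $h^i$ by making only those changes of $g_{t^i}$ whose target is not $t^i$. Then $g$ is an $S'$-update of $h^i$, and $h^{i-1}$ is a $C^i$-update of $g$. Moreover, $\{v\}\cup C^i\subseteq\tilde W_i(h^{i-1})$ by (2). Hence $v\in E^i$, which proves $E^{i-1}\subseteq E^i$.

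*They grow every three steps.* Suppose that $E^{i-3}=E^i$ for some $3\le i\le d$. The context $h^{i-3}$ is a $T$-update of $h^i$, where $T=\bigcup_{j=i-2}^i(S^j\cup C^j)$. By (2) and nestedness,
$$\{a^i\}\cup T\subseteq E^i=E^{i-3}=\tilde W_{i-2}(h^{i-3}).$$
The witness $\{a^i\}$ then gives $a^i\in\tilde W_{i-1}(h^i)$, contradicting (1).

Thus $\emptyset\ne E^0\subsetneq E^3\subsetneq E^6\subsetneq\cdots\subseteq Q$. So $\lfloor d/3\rfloor+1\le n$, that is, $d<3n$. The last sentence of the theorem follows from Proposition 1. ∎

### C. Proof of Proposition 2

One round of the recursion considers $(n+1)^k$ contexts, at most $(n+1)^b$ sets $S$, and at most $(n+1)^k$ updates for each element of $S$. By Theorem 1, $3n(k+1)$ rounds suffice. The recorded witnesses give the blocks $B(h,a)$. This proves the time bound.

Alternatively, test $s\in W_{3n(k+1)}(\bot)$ recursively without storing a table. The recursion has polynomial depth and each call uses polynomial space, so WIDTH is in PSPACE.

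For fixed $k$, there are polynomially many pairs $(h,a)$. A certificate lists pairs ending with $(\bot,s)$. Each pair either satisfies $r_a=h$ or comes with a witness that refers only to earlier pairs. Hence WIDTH is in NP. ∎

### D. Proof of Theorem 2

*The output is a realisation.* Suppose that a cover adds $U$ to $P(h)$. Let $T\subseteq U$ consist of the targets of those moves in which the contexts of the cover differ from $h$. Then $|T|\le kb(1+\ln n)$.

For each newly added $v\in U$, put $S=\{v\}\cup T$. Every $t\in S$ lies in $U$, so it already belongs to $P(h')$ for some context $h'$ of the cover. This $h'$ is an $S$-update of $h$. Thus $S$ is a witness of size at most $1+kb(1+\ln n)$. The construction of $B(h,a)$ in Appendix A now applies, with the order of insertion in place of $d$.

*The algorithm succeeds by $b=\mathrm{width}(A)$.* Take a realisation with $b_s\le b$. We show by induction from the states upwards that $U_p\subseteq P(h_p)$ for every node $p$ when step 3 ends. For a state $p$, this holds after step 1.

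Let $M$ refine $p$. Put $a=\varphi(\mathrm{start}(p))$, and let $X$ consist of the targets of $h_p$ that lie in $U_p$. By Lemma 1(i), $U_p$ is closed under transitions open in $h_p$. Conversely, by $(*)$, each $v\in U_p$ is reached from $a$ along a path within $U_p$. Either the whole path is open, or the part after its last non-open transition starts in $X$. Hence $U_p$ is the candidate defined by $a$ and $X$.

Now $U_p$ is the union of the at most $b$ sets $U_q$, where $q$ is a node of $M$. By induction, $U_q\subseteq P(h_q)$, and by Lemma 1(ii), $h_q$ is a $U_p$-update of $h_p$. If a set of at most $n$ elements has a cover by $b$ members of a family, the greedy algorithm finds one with at most $b(1+\ln n)$ members [9]. Since the last pass of step 2 changes nothing, $U_p\subseteq P(h_p)$. At the top node this gives $s\in P(\bot)$.

*Running time.* There are at most $n$ values of $b$. For each, step 2 is executed at most $n(n+1)^k+1$ times, and each execution takes time $n^{O(k)}$. ∎

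### E. Proof of Proposition 3

**Suppose that $\Phi$ is true.** In this part, $W$ is defined with witnesses of size at most 2. Call $\ell$ *spent* in $h$ if $h(\mathsf f_\ell)\ne\bot$. Call $h$ *safe* if $h(\mathsf t_\ell)=\langle\ell\rangle$ for every spent $\ell$. Two contexts are *similar* if they agree on all inputs $\mathsf f_\ell$ and $\mathsf t_\ell$.

If $\ell$ is not spent in $h$, then $\langle\ell\rangle\in W(h)$ by Lemma 2(iii). Lemma 2(ii) then gives
$$W(h[\mathsf t_\ell\mapsto\langle\ell\rangle])\subseteq W(h).\tag{3}$$
Applying (3) to each unspent literal in turn, and then Lemma 2(iii), we obtain
$$O\subseteq W(h)\quad\text{for every safe }h.\tag{4}$$

**Lemma 3.** Let $R$ be a ring, $x=x_R(i_0-1)$ and $h'=h[x\mapsto(R,i_0)]$. Suppose that all states on the next level lie in $W(g)$ for every $g$ similar to $h'$. Then $R\subseteq W(h)$.

*Proof.* We show that $(R,i)\in W(g)$ for every $g$ similar to $h'$, successively for $i=i_0-1,\dots,i_0-L$.

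Starting from $g$, set $\mathsf e_{R'}\mapsto(R',i)$ for each track $R'$ on the next level, one at a time. The context stays similar to $h'$, so each change is justified by the hypothesis and Lemma 2(ii). Next, set $x_R(i)\mapsto(R,i+1)$. For $i=i_0-1$ this entry is already in place, and otherwise the change is justified by induction and Lemma 2(ii). Now Lemma 2(iii) applies to $(R,i)$.

Thus $R\subseteq W(h')$. Lemma 2(i) with $T=\{(R,i_0)\}$ gives $R\subseteq W(h)$. ∎

We prove the following claim by downward induction on $j=m+1,\dots,1$.

*Claim. Let $\alpha$ be an assignment to $\xi_1,\dots,\xi_{j-1}$ from which the existential player wins. Let $h$ be safe, with every spent literal assigned false by $\alpha$. Then all states on level $j$ lie in $W(h)$.*

The hypotheses are invariant under similarity.

For $j=m+1$, consider the ring of a clause $C$ and a literal $\ell\in C$ that is true under $\alpha$. It is not spent, so redirecting $\mathsf t_\ell$ to the ring keeps the context safe. Apply (4) and Lemma 3.

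For $j\le m$, consider a ring $R$ on level $j$. There is $\mathsf f_\ell\in\Gamma(R)$ such that the existential player still wins after $\ell$ is made false. This $\ell$ is not spent, so by (3) we may first set $\mathsf t_\ell\mapsto\langle\ell\rangle$. Redirecting $\mathsf f_\ell$ to $R$ then gives a safe context that satisfies the hypotheses for level $j+1$. Apply induction and Lemma 3.

The claim with $j=1$ and $h=\bot$ gives $s\in W(\bot)$. By Proposition 1, the width is 2.

**Suppose that $A_{\Phi,b}$ has a realisation with $b_s\le b$.** We show that $\Phi$ is true.

**Lemma 4.** Let $R$ be a ring that meets $U_q$. Then there are a node $q'$ and $x\in\Gamma(R)$ with $h_{q'}(x)\in R$, such that either $q'=q$, or $q'$ lies below $q$ and $|U_{q'}\cap R|\ge m+2$.

*Proof.* Assume that $h_q(x)\notin R$ for all $x\in\Gamma(R)$, since otherwise we can take $q'=q$. Start in a state $z\in q$ with $\varphi(z)\in R$, and follow the ring forever. By Lemma 1(i), no step leaves $q$. The next input is determined by the current state, so the run enters a cycle of distinct states. Its length is a multiple of $L$.

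Among the MMs whose transitions are taken on this cycle, let $M$ be one closest to the root. Then $M$ belongs to the block of $q$, and the whole cycle lies below $M$. Each transition of $M$ leads to the start state of one of at most $b$ nodes. Since no state repeats, at most $b$ steps of the cycle take a transition of $M$.

These steps cut the cycle into at most $b$ stretches, each within one node of $M$. One stretch, within a node $q'$, has at least $L/b=m+2$ states. It therefore covers at least $m+2$ states of $R$. The step ending it takes a transition of $M$ at $q'$, on a ring input $x$, so $h_{q'}(x)\in R$. ∎

Let $R'$ be a track on the level after that of $R$. The context $h_q$ has only one value at $\mathsf e_{R'}$, so Lemma 1(i) gives
$$|U_q\cap R'|\ge|U_q\cap R|-1.\tag{5}$$

We now define a strategy for the existential player. Let $q_0$ be the top node, so that $U_{q_0}$ contains every state. At level $j\le m$, choose a ring $R_j$. If $\xi_j$ is universal, take the ring whose literal the opponent has made false. Otherwise take the only ring.

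Apply Lemma 4 to $q_{j-1}$ and $R_j$, obtaining a node $q_j$ and an input $\mathsf f_\ell$. If $\xi_j$ is existential, make $\ell$ false. By Lemma 4, (5) and induction,
$$|U_{q_j}\cap R_j|\ge m+3-j,$$
so the process never gets stuck. Each choice depends only on earlier ones. By Lemma 1(iii), every false literal is spent in $h_{q_m}$.

Let $C$ be any clause, with ring $R$. By (5), $|U_{q_m}\cap R|\geq2$. Lemma 4 gives a node $q'$, equal to or below $q_m$, and a literal $\ell\in C$ with $h_{q'}(\mathsf t_\ell)\in R$ and $|U_{q'}\cap R|\ge2$. By (5), $U_{q'}$ contains some $(O,i)$.

Since $h_{q'}(\mathsf t_\ell)\ne\langle\ell\rangle$, Lemma 1(i) shows that the step from $(O,i)$ to $\langle\ell\rangle$ takes a transition inside the block of $q'$. Thus $\langle\ell\rangle\in U_{q'}\subseteq U_{q_m}$. By Lemma 1(i) again, $h_{q_m}(\mathsf f_\ell)=\bot$, so $\ell$ is true. Every clause is therefore satisfied, and $\Phi$ is true. ∎

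### F. Proof of Theorem 3

Membership in PSPACE is part of Proposition 2. For fixed $b$, Proposition 3 gives a polynomial-time reduction from quantified Boolean formulas.

For the gap, note that $n\le cb(m+r)^2$ for an absolute constant $c\geq 1$. Choose an integer $b\ge(c(m+r)^2)^{1/\varepsilon}$ of polynomial magnitude. Then $n\le b^{1+\varepsilon}$, so $n^{1-\varepsilon}\le b$. Proposition 3 gives the claim. ∎

### G. Proof of Theorem 4

Use $A_{\Phi,b}$ for the true formula
$$\Phi=\exists\zeta\ \forall\eta_1\cdots\forall\eta_m\ \exists\theta_1\cdots\exists\theta_m\ \bigwedge_{j=1}^m(\eta_j\vee\neg\theta_j)\wedge(\neg\eta_j\vee\theta_j).$$
This MM has width 2, $O(bm^2)$ states and $O(m)$ inputs.

Take a realisation with $b_s\le b$. For each assignment $\alpha$ to the $\eta_j$, let $q_\alpha$ be the node reached after the last variable in the strategy of Appendix E. That strategy wins, so it sets $\theta_j=\eta_j$. Let $\ell\in\{\eta_j,\neg\eta_j\}$.

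- If $\ell$ is true under $\alpha$, it is the only true literal of its clause. By the last paragraph of Appendix E, $\langle\ell\rangle\in U_{q_\alpha}$, and the block of $q_\alpha$ contains a transition whose cost is the number of $\langle\ell\rangle$.
- If $\ell$ is false, it is spent in $h_{q_\alpha}$, so $\langle\ell\rangle\notin U_{q_\alpha}$ by Lemma 1(i). As the realisation is trimmed, the block contains no transition of that cost.

Hence the $2^m$ blocks are distinct. The sets $U_{q_\alpha}$ are also pairwise incomparable, so no $q_\alpha$ lies below another. There are therefore at least $2^m$ reachable states.

Finally, take $m=\lceil2\log_2b\rceil$. Then $b\le n=O(b\log^2b)$, and $2^m>n$ for large $b$. A realisation with only $n$ reachable states must then have $b_s>b=\Omega(n/\log^2n)$. ∎

### H. Proof of Proposition 4

*Upper bound.* Let $C$ be a minimum vertex cover, and put
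$$S=\{[i,j]:i\in I,\ 1\le j\le3\}\cup\{v'':v\in C\},\qquad b=|S|\geq 3.$$
We show that $S$ is a witness in the context $\bot$. Write a context as the pair of its values at $x$ and $y$.

Unless $t=[e,3]$ with $e\in D$, all targets of $r_t$ lie in $S$, and we take $h_t=r_t$. For $t=[e,3]$ with $e=(u,v)$, there are two cases.

- If $v\in C$, take $h_t=([u,1],v'')$. Lemma 2(iii) gives $u''\in W(h_t)$ and $u'\in W(h_t[y\mapsto u''])$. So $u'\in W(h_t)$ by Lemma 2(ii). Since $h_t[x\mapsto u']=r_t$, Lemma 2(ii) also gives $t\in W(h_t)$.
- Otherwise $u\in C$, and we take $h_t=([v,1],u'')$. Lemma 2(iii) gives $u',v''\in W(h_t)$. Then $\{t,u',v''\}$ is a witness in the context $h_t$, using $r_t$ for $t$ and $h_t$ for the other two states.

Since $s\in S$, Proposition 1 gives $\mathrm{width}(A_G)\le3|I|+\mathrm{vc}(G)$.

*Lower bound.* Take any realisation. Let $K$ be a strongly connected component of its state graph from which no other component can be reached. Since $A_G$ is strongly connected, $\varphi(K)=Q$. Let $p$ be the lowest node containing $K$, and let $M$ refine $p$. For each node $q$ of $M$ that meets $K$, put $Y_q=\{\varphi(z):z\in K,\ z\in q\}$. These sets cover $Q$ and have three properties.

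(a) If a transition on input $w$ leads from $a\in Y_q$ to $t\notin Y_q$, then $h_q(w)=t$ and $t\in S_M$. Indeed, the corresponding step in $K$ leaves $q$ and ends in $p$. By $(*)$, it ends in the start state of a node of $M$.

(b) If $Y_q$ contains some $[i,1]$, then $h_q(y)=\bot$. If it contains some $[i,2]$, then $h_q(x)=\bot$. This is Lemma 1(i).

(c) $h_q\neq\bot$, since otherwise $K$ would be contained in $q$.

By (b) and (c), no $Y_q$ contains both $[i,1]$ and $[i,2]$. Hence $[i,2]\in S_M$ for every $i$, by (a).

Now let $[i,3]\in Y_q$. From $[i,3]$ there are two paths that share only their first state and end with transitions of the form $[j,1]\to[j,2]$. For $i\notin D$, they have $j=\sigma(i)$ and $j=\tau(i)$. For $i=(u,v)\in D$, they are
$$[i,3]\xrightarrow{x}u'\xrightarrow{y}u''\xrightarrow{x}[u,1]\xrightarrow{x}[u,2],\qquad[i,3]\xrightarrow{y}v''\xrightarrow{x}[v,1]\xrightarrow{x}[v,2].$$
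Neither path stays in $Y_q$. Apply (a) to the first transition out of $Y_q$ on each path. These two transitions have different targets, so one is on $x$ and the other is on $y$. In particular, neither $h_q(x)$ nor $h_q(y)$ is $\bot$. By (b), $Y_q$ contains no state $[j,1]$ or $[j,2]$. We draw three conclusions from (a).

- No $Y_q$ contains both $[i,2]$ and $[i,3]$. So $[i,3]\in S_M$ for every $i$.
- For $i\notin D$, both $[\sigma(i),1]$ and $[\tau(i),1]$ lie in $S_M$. This accounts for every state $[j,1]$.
- For $i=(u,v)\in D$, the transition on $y$ has target $u''$ or $v''$, and this target lies in $S_M$. So $\{v:v''\in S_M\}$ is a vertex cover.

Therefore $M$ has at least $|S_M|\ge3|I|+\mathrm{vc}(G)$ states. ∎

### I. Proof of Theorem 5

Membership in NP is part of Proposition 2. Vertex cover is NP-hard [10], so Proposition 4 proves hardness for $k=2$. For larger $k$, add inputs that are undefined everywhere. This does not change the width: a realisation of $A_G$ also realises the extended machine, and deleting the new inputs from a realisation of the extended machine gives one of $A_G$. ∎
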